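\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,float,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\Search}{\mathrm{Search}}

\title{Tight Query Complexity of Bayesian\\ Learner-Private Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learner-private convex optimization, a learner uses gradient queries to locate the minimizer of a convex function to accuracy $\epsilon$. An eavesdropper who sees only the queries must have probability at most $1/L$ of locating it to accuracy $\delta$. For a gradient drawn from a Dirichlet process with concentration $\alpha$, Xu, Xu and Yang placed the query complexity between $c_1L\log(\delta/\epsilon)$ and about $L\log(\delta/\epsilon)$, with $c_1$ exponentially small in $\alpha$. They left the leading constant open.

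We show that the constant is $1$ for every fixed $\alpha$. We then determine the complexity uniformly in all four parameters. It equals
\[
\max\left\{\log\frac1\epsilon,\ \log\frac{\ln(1+\alpha)}{\ln(1+\alpha\delta)}+L\log\frac{\ln(1+\alpha\delta)}{\ln(1+\alpha\epsilon)}\right\}+O\Big(L+\log\log\frac1\epsilon\Big),
\]
with an absolute implied constant, for every $\delta\ge2\epsilon$ up to a constant fraction of the largest value at which privacy is possible. If queries are counted in expectation, the second entry of the maximum is the complexity up to $O(L)$. The proofs combine an exact conditional uniformity property of the minimizer with a method for concealing an arbitrary search routine by splitting the adversary's posterior.
\end{abstract}

\section{Introduction}

An optimization method that queries an outside data source tends to give away its answer, because its queries accumulate near the optimum. Private Sequential Learning \cite{TXX,Xu,XXYseq} asks how many queries are needed to prevent this when an adversary sees every query but no response. In that model the responses are binary. If the target is uniform on $[0,1]$, the answer is $L\log(\delta/\epsilon)+\log(1/(\delta L))+O(L)$ \cite{XXYseq}.\footnote{We write $\log$ for the base-$2$ logarithm and $\ln$ for the natural one. The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants, which may change from line to line. In particular, they do not depend on $\alpha$.} In effect, the learner must run the fine part of her search $L$ times.

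Xu, Xu and Yang \cite{XXY} carried the question over to convex optimization, where the response is a gradient. In their Bayesian formulation the gradient comes from a Dirichlet process with concentration $\alpha$. Their Theorem~2 states that if $2\epsilon\le\delta<1/(2LH_\alpha)$, where $H_\alpha=(3+2e^{-1})\alpha+14$, then the optimal number of queries satisfies
\begin{equation}\label{eq:old}
c_1L\log\frac\delta\epsilon\ \le\ N(\epsilon,\delta,L)\ \le\ L\log\frac\delta\epsilon+\log\frac1{\delta L}+c_2L .
\end{equation}
In their proof, $c_1$ is the probability that the process has an atom larger than $1/2$, which lies between $2^{-\alpha}$ and $2^{1-\alpha}$, and $c_2$ exceeds $\alpha+11$. They list the gap between the leading constants as an open question, and we know of no later improvement. The underlying issue is whether the magnitudes of the gradients make privacy cheaper.

This paper resolves that issue. For fixed $\alpha$ the magnitudes do not help: both logarithmic terms in the upper bound of \eqref{eq:old} are necessary. When $\alpha$ is large compared with $1/\delta$, a case that \eqref{eq:old} excludes, they can help exponentially. The cost of each decoy can then fall from $\log(\delta/\epsilon)$ to $\log\log(\delta/\epsilon)$. One formula describes both regimes and the transition between them. Our results concern the Bayesian formulation only; the minimax formulation of \cite{XXY} is not treated here.

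\subsection{Related Work}

\emph{Private sequential learning.} Replicating a search in $L$ places, and testing a short interval by a pair of queries (a ``guess''), both come from \cite{TXX}. The adversary who outputs a random query is due to Xu \cite{Xu}, and the variant that discards the early queries is from \cite{XXYseq}. We use all of these ideas. Lemma~3 of \cite{XXY} shows that the minimizer stays uniformly distributed when one atom exceeds $1/2$. It is the starting point for our Lemma~\ref{lem:atom}, which needs no large atom. Tang, Ho and Liu \cite{THL} study stochastic oracles under a different privacy criterion.

\emph{Interpolation search.} A sorted table of $n$ uniform keys can be searched with about $\log\log n$ probes on average, and this is optimal \cite{YY,PIA,GRG}. The square-root recursion behind this fact underlies Lemma~\ref{lem:search} and Step~1 of Lemma~\ref{lem:speed}. We prove the versions we need for the Dirichlet process. We also use doubling search \cite{BY}. Combining interpolation with the worst-case guarantee of bisection is studied in \cite{OT}. None of these works has a privacy constraint.

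\emph{Information design.} Lemma~\ref{lem:split} is a form of the splitting lemma of Aumann and Maschler \cite{AM}, familiar from Bayesian persuasion \cite{KG}. Our way of moving to vertices of a polytope while preserving a linear constraint follows the rounding argument of Beck and Fiala \cite{BF}.

\section{The Model: Bayesian Learner-Private Convex Optimization}

We work in the Bayesian model of \cite{XXY}.

\paragraph{Prior} Let $\mu$ be a Dirichlet process on $[0,1]$ with uniform base measure and concentration $\alpha>0$. Thus the masses of the intervals of a finite partition are Dirichlet distributed, with parameters $\alpha$ times their lengths. Let $F(x)=\mu([0,x])$, and let $\gamma>0$ be an independent scale, whose law plays no role. The objective and its minimizer are
\[
f^*(x)=\gamma\int_0^x(2F(t)-1)\,dt,\qquad X^*=\min\{x:F(x)\ge1/2\}.
\]

\paragraph{Learner} A query $q\in[0,1]$ is answered by the gradient $\gamma(2F(q)-1)$, which is nonnegative exactly when $X^*\le q$. (Almost surely no query falls on a kink of $f^*$.) The queries, the decision to stop and the estimate $\widehat X$ are functions of the earlier responses and an independent seed $Y$. Let $T$ be the number of queries. A strategy is \emph{$\epsilon$-accurate} if, for every $f^*$, it has $|\widehat X-X^*|\le\epsilon/2$ with probability one. As in \cite{XXY}, our strategies use a finite-valued seed. Our lower bounds allow any seed, and need accuracy only almost surely under the prior.

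The \emph{learner's interval} after $t$ queries is $I_t=(a,b]$. Here $a$ is the largest query with a negative response, or $0$ if there is none, and $b$ is the smallest query with a nonnegative response, or $1$.

\paragraph{Adversary} The adversary knows the strategy and sees the query sequence, including its length. The strategy is \emph{$(\delta,L)$-private} if every randomized function $\widetilde X$ of that sequence satisfies $\pb\{|\widetilde X-X^*|\le\delta/2\}\le1/L$. Throughout, $L\ge2$ is an integer.

\paragraph{Private query complexity} Among accurate and private strategies, $N(\epsilon,\delta,L)$ is the least possible deterministic bound on $T$. This is the quantity in \eqref{eq:old}. We also consider the infimum $\bar N(\epsilon,\delta,L)$ of $\E T$. Clearly $\bar N\le N$.

\section{Main Results}

Both theorems assume that
\begin{equation}\label{eq:range}
2\epsilon\le\delta\le\frac1{4L\sqrt{1+\alpha}} .
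\end{equation}

\subsection{Moderate concentration}

\begin{theorem}[The Leading Constant]\label{thm:fixed}
Suppose that \eqref{eq:range} holds and $\alpha\delta\le1$. Then
\[
-CL-\log(1+\alpha)\ \le\ N(\epsilon,\delta,L)-L\log\frac\delta\epsilon-\log\frac1{\delta L}\ \le\ 6L .
\]
\end{theorem}

The hypothesis of \eqref{eq:old} implies both hypotheses of Theorem~\ref{thm:fixed}. So on the whole range of \eqref{eq:old}, the leading constant is $1$, the term $\log(1/(\delta L))$ is necessary, and $c_2$ can be replaced by $6$.

\subsection{Arbitrary concentration}

For $0<t\le s$, define
\[
\Lambda(s,t)=\log\frac{\ln(1+\alpha s)}{\ln(1+\alpha t)} .
\]
This will turn out to be the cost of passing from resolution $s$ to resolution $t$ without privacy. It is additive, in that $\Lambda(s,t)+\Lambda(t,u)=\Lambda(s,u)$. Concavity of $\ln(1+x)$ and the bounds $x/(1+x)\le\ln(1+x)\le x$ give
\begin{equation}\label{eq:Lambda}
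\log\frac st-\log(1+\alpha s)\le\Lambda(s,t)\le\log\frac st .
\end{equation}
Put
\[
K=\Lambda(1,\delta),\qquad M=\Lambda(\delta,\epsilon),\qquad \Psi=\max\Big\{\log\frac1\epsilon,\ K+LM\Big\}.
\]

\begin{theorem}[Bayesian Query Complexity, Uniformly in $\alpha$]\label{thm:main}
For every $\alpha>0$ and all parameters satisfying \eqref{eq:range},
\begin{gather}
\Psi-CL\ \le\ N(\epsilon,\delta,L)\ \le\ \Psi+C\Big(L+\log\log\frac1\epsilon\Big),\label{eq:worst}\\
K+LM-CL\ \le\ \bar N(\epsilon,\delta,L)\ \le\ K+LM+CL .\label{eq:mean}
\end{gather}
\end{theorem}

In particular, $N/\Psi\to1$ along any sequence of such parameters with $\Psi/L\to\infty$.

\begin{remark}[The Range of $\delta$]
The upper limit in \eqref{eq:range} is optimal up to an absolute factor. Since $F(x)$ has mean $x$ and variance at most $1/(4(1+\alpha))$, Chebyshev's inequality gives $|X^*-1/2|\le2/\sqrt{1+\alpha}$ with probability at least $7/8$. If $\delta\ge8/(L\sqrt{1+\alpha})$, this interval is covered by $\lceil L/2\rceil\le2L/3$ intervals of length $\delta$. One of them has prior probability above $1/L$, so no strategy is private.
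\end{remark}

\section{Discussion}

\paragraph{The scale $1/\alpha$.} Above this scale the gradient is close to linear, and one interpolation step roughly replaces the rescaled error $\alpha|q-X^*|$ by its square root. Below it, the gradient near $X^*$ is dominated by a single jump, and bisection is essentially optimal. The function $\log\ln(1+x)$ records both behaviors.

\paragraph{Comparisons with private sequential learning.} As $\alpha\to0$, $K+LM$ tends to the binary-response complexity of \cite{XXYseq}, up to $O(L)$. For a contrasting case take $\alpha=1/\epsilon$ and $\delta=\epsilon^{2/3}$. For every $L$ allowed by \eqref{eq:range}, Theorem~\ref{thm:main} gives
\[
N=\max\Big\{\log\frac1\epsilon,\ L\log\log\frac1\epsilon\Big\}+O\Big(L+\log\log\frac1\epsilon\Big),
\]
whereas $L\log(\delta/\epsilon)=\frac13L\log(1/\epsilon)$. Here privacy is free to first order until $L$ reaches about $\log(1/\epsilon)/\log\log(1/\epsilon)$.

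\paragraph{Open questions} We do not know whether the term $\log\log(1/\epsilon)$ in \eqref{eq:worst} can be removed, and we have not determined the coefficient of the $O(L)$ terms.

\section{Proof of Main Results}

\subsection{Overview of Main Ideas}

\paragraph{Upper bounds} Interpolation is hard to conceal for two reasons. A single query may reveal a great deal, and the number of queries is random. We handle both by letting the learner disclose her next query gradually.
\begin{enumerate}[(a)]
\item She runs one search at resolution $\delta$. Whenever the adversary's posterior for a cell reaches a threshold, she sets that cell aside. If it is the true cell, the search continues as a decoy. This produces equally likely candidates at an extra cost of $O(L)$.
\item She refines all the candidates together, coupling the searches so that a slow one is offset by fast ones. The total overhead is at most its mean plus the overhead of one search.
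\item For the worst-case bound, she uses guesses to gain a privacy margin of $\epsilon/L$. The margin pays for reverting to open bisection on a rare event.
\end{enumerate}

\paragraph{Lower bounds} Above scale $1/\alpha$, a density bound limits the progress of each query. Below that scale, we reveal to the learner all of $\mu$ except the position of the atom at $X^*$. That position is then uniform on an interval of length about $1/(1+\alpha)$, and a response carries only its sign.

Both directions use the following description of the posterior, proved in Appendix~\ref{app:post}. We write $\bar p=1-p$, and $\Gamma_x,\Gamma'_y$ for independent gamma variables with shapes $x,y$ and unit scale.

\begin{lemma}\label{lem:post}
Fix a strategy, and condition on $\gamma$, $Y$ and the responses up to a finite stopping time $t$. The normalized restrictions of $\mu$ to the gaps between queries are then independent Dirichlet processes with uniform base measures. Each has concentration $\alpha$ times the length of its gap.

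Let $I_t=(a,b]$, $\theta=\alpha(b-a)$ and $p=(\frac12-F(a))/(F(b)-F(a))$. Almost surely $0<p<1$, and the conditional distribution function of $\alpha(X^*-a)$ at $x\in(0,\theta)$ is
\begin{equation}\label{eq:xi}
\pb\{\xi_x\ge0\},\qquad\text{where }\ \xi_x=\bar p\,\Gamma_x-p\,\Gamma'_{\theta-x}.
\end{equation}
This law has full support on $[0,\theta]$ and a density $g_{\theta,p}$, which satisfies:
\begin{enumerate}[(i)]
\item $g_{\theta,p}(x)\le\sqrt{2/u}$ whenever $u\ge2$ and $u\le x\le\theta-u$;
\item $\alpha\,g_{\alpha,1/2}\le\sqrt{\pi(1+\alpha)/2}$.
\end{enumerate}
\end{lemma}

By (ii) and \eqref{eq:range}, every interval of length $\delta$ contains $X^*$ with prior probability at most
\begin{equation}\label{eq:cell}
\frac{\sqrt{\pi/2}}{4L}<\frac1{3L}\le\frac1{2L+2}.
\end{equation}

\subsection{Proof of the Upper Bounds}

The \emph{$h$-cells} of an interval are obtained by cutting it, from the left, into half-open pieces of length $h$, the last possibly shorter. Their endpoints are the \emph{grid points}. In an interval of length at most $\ell$, bisection over the cells finds the $h$-cell containing $X^*$ with at most $\lceil\log(\ell/h)\rceil$ queries.

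Algorithm~\ref{alg:search} is another non-private routine for the same task. Its input is an interval $J\ni X^*$ of length at most $\ell$ whose endpoints have been queried, and a length $h\le\ell$. Its \emph{bracket} is the learner's interval computed from the endpoints of $J$ and the routine's own queries. The \emph{secant point} $\hat x$ is the zero of the line through the responses at the two ends of the bracket. Let $w=\max\{h,1/\alpha\}$.

\begin{algorithm}[H]
\caption{$\Search(J,\ell,h)$}\label{alg:search}
\begin{algorithmic}[1]
\STATE (Interpolation.) Repeat $k=\lceil\Lambda(\ell,\min\{\ell,w\})\rceil$ times: query the grid point in the interior of the bracket that is nearest to the secant point. If the bracket is a single cell at any moment of this step, return it.
\STATE (Doubling.) Fix the current secant point $\hat x$. In round $z=1,2,\dots$, query the largest grid point that is at most $\hat x-2^zw$ and the smallest that is at least $\hat x+2^zw$. Use the corresponding endpoint of $J$ if there is no such point. Stop once the two points enclose $X^*$.
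\STATE (Bisection.) Bisect the cells between these two points, and return the cell containing $X^*$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
At any moment when $Z$ doubling rounds have begun, $\Search(J,\ell,h)$ has made at most $\Lambda(\ell,h)+3Z+5$ queries. Now condition on $\gamma$, on $X^*\in J$, and on the values of $F$ on a fixed finite set that contains the endpoints of $J$ and no interior point. Then the final value of $Z$ satisfies
\[
\pb\{Z>z\}\le98\exp(-2^z/8)\qquad(z=0,1,\dots).
\]
In particular $\E Z\le C$.
\end{lemma}

The proof is in Appendix~\ref{app:search}.

\paragraph{The record.} The learner keeps a \emph{record}, which is a sequence of messages from finite alphabets. Each query, and the decision to stop, is a function of the current record. It therefore suffices to prove privacy against an adversary who sees the record. In this subsection, ``posterior'' means conditional on the current record. The learner can compute posteriors, since she knows the prior and her own strategy. Only finitely many records will be possible, and each message is drawn from one of finitely many distributions, so a finite-valued seed suffices.

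We regard a routine as a finite tree. A node is a sequence of instructions. Each instruction is either a grid point to query, labelled by its step, or the cell to return. The \emph{genuine run} is the branch that the routine follows on the real responses. The record specifies a \emph{public branch}, whose queries are the ones submitted. It only visits nodes that the genuine run reaches with positive probability.

The next two lemmas are proved at the end of this subsection.

\begin{lemma}[Shortlisting]\label{lem:list}
Let $m$ be an integer such that each $\delta$-cell of $[0,1]$ has prior probability at most $1/m$. Take any routine that finds the $\delta$-cell containing $X^*$. The learner can follow an initial segment of a public branch, and query at most $2m$ further grid points, so that:
\begin{enumerate}[(i)]
\item the record determines a list of $m$ cells whose endpoints have been queried, each of posterior probability $1/m$;
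\item after every query, either $X^*$ is in a cell already listed, or the genuine run passes through the current public node;
\item the public branch enters any given set of nodes with at most $m$ times the probability that the genuine run does.
\end{enumerate}
\end{lemma}

\begin{lemma}[Balancing]\label{lem:balance}
Suppose that the record determines disjoint intervals $J_1,\dots,J_m$ with queried endpoints, and that each event $E_j=\{X^*\in J_j\}$ has positive posterior probability. Take a routine on each $J_j$, with a nonnegative function $Z_j$ on its leaves. Let $\bar Z_j$ be the mean of $Z_j$ for the genuine run, given the present record and $E_j$. The learner can follow a complete public branch of every routine so that:
\begin{enumerate}[(i)]
\item the posterior probabilities of the $E_j$ never change, and on $E_j$ the $j$th branch is genuine;
\item the $j$th branch has the law of the genuine run given the present record and $E_j$;
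\item the branches satisfy $\sum_jZ_j\le\sum_j\bar Z_j+\max_jZ_j$.
\end{enumerate}
\end{lemma}

\paragraph{Selecting candidates.} To \emph{select $L'$ candidates}, where $L'\in\{L,L+1\}$, the learner applies Lemma~\ref{lem:list} with $m=2L'$, as \eqref{eq:cell} permits. She ranks the listed cells from left to right and adds to the record the parity of the rank of the true cell. This leaves $L'$ cells, each of posterior probability $1/L'$. A full $\delta$-cell separates any two of them, so $[\widetilde X-\delta/2,\widetilde X+\delta/2]$ meets at most one. From then on, the adversary's conditional chance of success is at most the largest posterior probability of a candidate.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fixed}]
Select $L$ candidates, using bisection as the routine. Then bisect each candidate down to its $\epsilon$-cells, using Lemma~\ref{lem:balance} with $Z_j=0$. Output the midpoint of the learner's interval. Each candidate keeps probability $1/L$, so the strategy is private. It uses only signs, and every cell has positive prior probability, so it is well defined and accurate for every $f^*$. Since $1+\log L\le L$, the number of queries is at most
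\[
\Big\lceil\log\frac1\delta\Big\rceil+4L+L\Big\lceil\log\frac\delta\epsilon\Big\rceil\le L\log\frac\delta\epsilon+\log\frac1{\delta L}+6L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:mean}]
Query $0$ and $1$, and select $L$ candidates using $\Search([0,1],1,\delta)$. By Lemmas~\ref{lem:search} and~\ref{lem:list}(iii), the expected number of doubling rounds on the public branch is at most $CL$. This part therefore costs at most $K+CL$ queries in expectation.

Next apply Lemma~\ref{lem:balance} to the routines $\Search(J_j,\delta,\epsilon)$ on the candidates, where $Z_j$ counts doubling rounds. All earlier queries are endpoints of $\delta$-cells. Hence the record and the events $E_j$ are functions of $Y$, $\gamma$ and the values of $F$ at those endpoints. Lemma~\ref{lem:search} thus applies conditionally on the record and $E_j$, and gives $\bar Z_j\le C$. By Lemma~\ref{lem:balance}(ii), this part costs at most $L(M+C)$ queries in expectation. Privacy holds as before.

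On a null set of functions the learner may meet an outcome of posterior probability zero. She then bisects her interval openly. This gives accuracy for every $f^*$ and affects neither privacy nor $\E T$.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:worst}]
Let $R=L+\log\log(1/\epsilon)$. Define scales $\ell_0=\delta$ and
\[
\ell_i=\max\{\epsilon,\min\{\ell_{i-1},t_i\}\},\qquad\text{where }\ t_1=\sqrt{\delta/\alpha},\quad t_2=2^L/\alpha,\quad t_3=1/\alpha .
\]
The intermediate scales let the learner notice a slow search while she can still afford to bisect. We first describe a plan with no cap on its length.

\begin{algorithm}[H]
\caption{The plan for the worst-case bound}\label{alg:plan}
\begin{algorithmic}
\STATE \textbf{Stage 0.} Query $0$ and $1$. Select $L+1$ candidates using $\Search([0,1],1,\delta)$.
\STATE \textbf{Stage $i=1,2,3$.} Skip this stage if $\ell_i=\ell_{i-1}$. Otherwise apply Lemma~\ref{lem:balance} to the routines $\Search(J_j,\ell_{i-1},\ell_i)$ on the candidates, where $Z_j$ counts doubling rounds. Replace each candidate by the cell returned on its branch.
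\STATE \textbf{Stage 4.} In each candidate $J_j$, let $G_j$ be an $\epsilon$-cell of largest posterior probability, and let $g_j$ be its posterior probability given $X^*\in J_j$. Query the endpoints of all the $G_j$. If $X^*\in G_j$, add $j$ to the record with probability $\epsilon/g_j$. In all other cases, add the index of a uniformly random false candidate. Bisect the other $L$ candidates down to their $\epsilon$-cells, using Lemma~\ref{lem:balance}.
\end{algorithmic}
\end{algorithm}

Note that $g_j\ge1/\lceil\delta/\epsilon\rceil\ge\epsilon$, so Stage~4 is well defined.

To cap the length, fix an integer $n\ge\log(1/\epsilon)$ and write $\log_+=\max\{\log,0\}$. Before the $t$th query of the plan, the learner checks that
\begin{equation}\label{eq:check}
t+\log_+(|I_{t-1}|/\epsilon)\le n .
\end{equation}
If the check fails, or the plan gives no further instruction, she bisects her interval until its length is at most $\epsilon$, and outputs its midpoint. Either $t=1$ or the preceding check succeeded, so enough queries remain. The resulting strategy is accurate and makes at most $n$ queries, for every $f^*$.

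Let $z^*$ be the least integer with $490(L+1)\exp(-2^{z^*}/8)\le\epsilon/L$. Since $L\le1/\epsilon$, we have $z^*\le CR$. Let $\mathcal G$ be the event that no public branch of the uncapped plan has more than $z^*$ doubling rounds. The cells of successive stages are nested, so Lemma~\ref{lem:search} applies conditionally at the start of each stage, as in the preceding proof. Lemmas~\ref{lem:list}(iii) and~\ref{lem:balance}(ii) give
\[
\pb(\mathcal G^c)\le\big(2(L+1)+3(L+1)\big)\cdot98\exp(-2^{z^*}/8)\le\epsilon/L .
\]

\medskip\noindent{\bf Query Complexity:} We show that, on $\mathcal G$, the left side of \eqref{eq:check} never exceeds $\Psi+CR$.

By \eqref{eq:range}, $1+\alpha\le\epsilon^{-2}$. Hence $\Lambda(s,s')\le\log\log(1+\alpha)\le CR$ whenever $1/\alpha\le s'\le s\le1$. It follows that Stage~0 has at most $CR$ interpolation queries. Also $\Lambda(\delta,\ell_3)\le CR$, because either $\ell_3=\delta$ or $\ell_3\ge1/\alpha$. So the extra candidate costs at most $CR$ queries. By Lemmas~\ref{lem:search} and~\ref{lem:balance}(iii), on $\mathcal G$ the number of queries through Stage $i\le3$ is at most
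\begin{equation}\label{eq:count}
K+L\Lambda(\delta,\ell_i)+CR .
\end{equation}
Either $\ell_3=\epsilon$ or $\alpha\ell_3\le1$. Therefore \eqref{eq:Lambda} gives
\begin{equation}\label{eq:last}
K\le\log(1/\delta),\qquad\log(\ell_3/\epsilon)\le\Lambda(\ell_3,\epsilon)+1 .
\end{equation}

\emph{Stage 0.} All but $CR$ of the queries belong to the bisection step of the public branch. After $j$ of those, Lemma~\ref{lem:list}(ii) shows that the learner's interval has length at most $2^{\lceil\log(1/\delta)\rceil-j}\delta\le2^{1-j}$. So the left side of \eqref{eq:check} is at most $\log(1/\epsilon)+CR$.

\emph{Stages 1--3.} Suppose that Stage $i$ is not skipped. Then $y:=\alpha\delta>1$ and $\ell_i\ge t_i$. If $i\ge2$, then also $\ell_{i-1}\le t_{i-1}$, because $\ell_{i-1}>\epsilon$. During the stage the learner's interval has length at most $\ell_{i-1}$. By \eqref{eq:count}, it suffices to show that
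\[
B_i:=K+L\Lambda(\delta,\ell_i)+\log(\ell_{i-1}/\epsilon)\le\Psi+L+1 .
\]
\begin{itemize}
\item For $i=1$, we have $\Lambda(\delta,\ell_1)\le\log\frac{\ln(1+y)}{\ln(1+\sqrt y)}\le1$. Thus $B_1\le\log(1/\epsilon)+L$.
\item For $i=2$, the inequality $\log x\le x/2+1$ gives
\[
L\Lambda(\delta,\ell_2)\le L\log\frac{\log(1+y)}L\le\tfrac12\log(1+y)+L .
\]
Since $\ell_1\le\delta/\sqrt y$, we get $B_2\le\log(1/\epsilon)+L+1$.
\item For $i=3$, we have $\ell_2\le2^L\ell_3$, and \eqref{eq:last} gives $B_3\le K+LM+L+1$.
\end{itemize}

\emph{Stage 4.} Let $b=\lceil\log(\ell_3/\epsilon)\rceil$. If the recorded index is that of the true candidate, the learner's interval already has length at most $\epsilon$. Otherwise, after $j$ bisection queries in the true candidate, we have $\log_+(|I_{t-1}|/\epsilon)\le b-j$, and the other candidates have used at most $(L-1)b$ bisection queries. In either case, \eqref{eq:count} and \eqref{eq:last} bound the left side of \eqref{eq:check} by
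\[
K+L\Lambda(\delta,\ell_3)+Lb+CR\le K+LM+CR .
\]

Hence, with $n=\lceil\Psi+CR\rceil$, the capped strategy almost surely agrees with the plan on $\mathcal G$.

\medskip\noindent{\bf Proof of Privacy:} Under the uncapped plan, the $L+1$ candidates are equally likely at the start of Stage~4. Index $i$ is recorded with probability $\epsilon$ if candidate $i$ is true, and with probability $(1-\epsilon)/L$ if any given other candidate is true. These $L+1$ likelihoods sum to one, so they are also the posterior probabilities. The remaining bisections leave them unchanged. Since $\epsilon\le(1-\epsilon)/L$, an adversary succeeds against the plan with probability at most $(1-\epsilon)/L$. Against the capped strategy, the probability is at most $(1-\epsilon)/L+\pb(\mathcal G^c)\le1/L$.
\end{proof}

Lemmas~\ref{lem:list} and~\ref{lem:balance} both rest on the following device.

\begin{lemma}[Splitting]\label{lem:split}
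Let $E_1,\dots,E_m$ be disjoint events of positive posterior probability. Suppose that the learner knows which of them, if any, occurs, and that on $E_j$ she knows a finite-valued variable $O_j$. Let $s_j$ be the law of $O_j$ given the record and $E_j$. Suppose that
\[
(s_1,\dots,s_m)=\sum_v\lambda_v(s_1^v,\dots,s_m^v)
\]
is a finite convex combination of tuples of probability vectors. Then she can add a message $v$ whose law is $\lambda$ on each $E_j$ and also outside $\bigcup_jE_j$. After the message, $O_j$ has law $s_j^v$ given $E_j$, and the law of $f^*$ given $E_j$ and $O_j$ is unchanged.
\end{lemma}

\begin{proof}
On $E_j\cap\{O_j=o\}$, she sends $v$ with probability $\lambda_vs_j^v(o)/s_j(o)$. Outside $\bigcup_jE_j$, she sends $v$ with probability $\lambda_v$. The claims follow from Bayes' rule.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Start with an empty list, at the root of the tree. Let $E$ be the event that $X^*$ is in no listed cell. We maintain (ii), and also that listed cells have posterior probability $1/m$ and unlisted cells have at most $1/m$.

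Whenever an unlisted cell has probability exactly $1/m$, query its endpoints and then list it. The learner thus always knows whether $E$ occurs. Stop when $m$ cells are listed.

Suppose that fewer than $m$ cells are listed and that every unlisted cell has probability below $1/m$. Then $E$ has posterior probability $e\ge1/m$. The current node is not a leaf, for otherwise (ii) would put all of this mass in one cell. On $E$ the learner knows the next instruction $O$ of the genuine run. Let $s$ be its law given the record and $E$. Consider the polytope of probability vectors $s'$ on the support of $s$ such that
\[
e\sum_os'(o)\,\pb\{X^*\in J\mid\text{record},E,O=o\}\le\frac1m\qquad\text{for every unlisted cell }J .
\]
It contains $s$. Write $s$ as a convex combination of its vertices, and apply Lemma~\ref{lem:split} with the single event $E$. Listed cells keep their probabilities. The new probabilities of the unlisted cells are the left sides above, at the chosen vertex $s'$.

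At a vertex, either one of the displayed constraints is tight or $s'$ is a point mass. In the first case a new cell is listed. In the second case, move to the corresponding child and carry out its instruction; this preserves (ii). The list and the tree are finite, so the process ends, and (i) holds.

For (iii), consider any record at which the public branch first enters the given set. Conditionally on it, $E$ has probability at least $1/m$, and on $E$ the genuine run enters the set too. Such records are mutually exclusive. Summing over them proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Keep a public node in each tree, such that on $E_j$ the genuine run passes through the $j$th node. Let $V_j$ be the mean of $Z_j$ for the genuine run, given the current record and $E_j$. Initially $V_j=\bar Z_j$. Once the $j$th branch is complete, $V_j$ is its value of $Z_j$.

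For each unfinished $j$, let $O_j$ be the next genuine instruction on $E_j$, and let $s_j$ be its conditional law. Suppose that at least two branches are unfinished. Consider the polytope of tuples $(s'_j)$, indexed by the unfinished $j$, in which $s_j'$ is a probability vector on the support of $s_j$ and
\[
\sum_j\sum_os'_j(o)\,\E[Z_j\mid\text{record},E_j,O_j=o]=\sum_jV_j .
\]
It contains $(s_j)$. At a vertex, at most one $s_j'$ fails to be a point mass. Otherwise there would be a two-dimensional space of small perturbations inside the product of simplices, and some nonzero one would preserve the single linear equation.

Apply Lemma~\ref{lem:split} to a decomposition of $(s_j)$ into vertices. Advance every branch whose vector has become a point mass, carrying out its instruction. At least one branch advances, and the sum of all the $V_j$ is unchanged.

Repeat until at most one branch is unfinished. The finished branches then have total $Z$-value at most $\sum_jV_j=\sum_j\bar Z_j$. Complete the last branch by repeatedly splitting its $s_j$ into point masses. This proves (iii).

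Each message has the same conditional law on every $E_j$ and outside their union. Given the initial record, the whole message sequence is therefore independent of which of these events occurs. On $E_j$ the $j$th branch is genuine. This gives (i) and (ii).
\end{proof}

\subsection{Proof of the Lower Bounds}

We may assume that $T<\infty$ almost surely. The main estimate holds for every strategy, private or not.

\begin{lemma}\label{lem:speed}
Let $0<r\le\ell\le1$. Let $S(\ell,r)$ count the queries within distance $\ell$ of $X^*$, up to and including the first query within distance $r$. Set $S(\ell,r)=\infty$ if there is no such query. Then
\[
\E\big(\Lambda(\ell,r)-S(\ell,r)\big)_+\le C .
\]
\end{lemma}

We first deduce the lower bounds from this lemma.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:fixed} and~\ref{thm:main}]
Consider an accurate and private strategy.

{\bf Step 1:} Consequences of accuracy. By Lemma~\ref{lem:post}, the conditional law of $X^*$ has full support on the learner's interval. Accuracy therefore forces $|I_T|\le\epsilon$ almost surely, so some query lies within $\epsilon$ of $X^*$. Moreover, each query leaves at least half of the learner's interval with positive conditional probability. Hence $N\ge\log(1/\epsilon)$.

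{\bf Step 2:} Count the late queries near $X^*$. Let $S_1=S(1,\delta/2)$, which is the index of the first query within $\delta/2$ of $X^*$. Let $S_2=S(\delta/2,\epsilon)$. Both are at most $T$ by Step~1. We have $\Lambda(1,\delta/2)\ge K$ and $\Lambda(\delta/2,\epsilon)\ge M-1$, so Lemma~\ref{lem:speed} gives
\[
\E(K-S_1)_+\le C,\qquad\E(M-S_2)_+\le C .
\]
Let $k=\lfloor K\rfloor$, and let $S$ count the queries after the $k$th that lie within $\delta/2$ of $X^*$. Then $S\ge S_2-(k+1-S_1)_+$. Consequently
\begin{equation}\label{eq:S}
\E\min\{S,M\}\ge M-C,\qquad\E\min\{T,k\}\ge\E\min\{S_1,k\}\ge K-C .
\end{equation}

{\bf Step 3:} Use privacy. Let $T'=(T-k)_+$. As in \cite{XXYseq}, let the adversary output a uniformly random one of the last $T'$ queries, if there are any. Privacy gives $\E[S/T']\le1/L$, where $0/0=0$. By the Cauchy--Schwarz inequality, the bound $\sqrt S\ge\min\{S,M\}/\sqrt M$, and \eqref{eq:S},
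\[
\frac{\E T'}L\ge\big(\E\sqrt S\big)^2\ge\frac{(M-C)_+^2}M\ge M-2C .
\]
Therefore $\E T=\E\min\{T,k\}+\E T'\ge K+LM-CL$. Together with Step~1, this proves the lower bounds in \eqref{eq:worst} and \eqref{eq:mean}.

Finally, if $\alpha\delta\le1$, then \eqref{eq:Lambda} gives $M\ge\log(\delta/\epsilon)-1$ and $K\ge\log(1/\delta)-\log(1+\alpha)$. The lower bound in Theorem~\ref{thm:fixed} follows.
\end{proof}

To prove Lemma~\ref{lem:speed}, we remove the atom at the minimizer. Write $\delta_x$ for the unit mass at $x$. Let $\beta^*=\mu(\{X^*\})$ and $\tilde\mu=\mu-\beta^*\delta_{X^*}$. For a measure $\sigma$ on $[0,1]$, define the interval
\[
W(\sigma)=\big\{x\in[0,1]:\ \sigma([0,x])\le\tfrac12,\ \ \sigma((x,1])\le\tfrac12\big\},
\]
and put $W=W(\tilde\mu)$.

\begin{lemma}\label{lem:atom}
Given $\tilde\mu$, the minimizer $X^*$ is uniform on $W$. Moreover, for all $y>0$,
\[
\pb\{|W|\le y\}\le4\sqrt{(1+\alpha)y}.
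\]
\end{lemma}

The proof is at the end of this subsection. Since $\beta^*=1-\tilde\mu([0,1])$ and
\begin{equation}\label{eq:sign}
F(q)=\tilde\mu([0,q])+\beta^*\ind\{X^*\le q\},
\end{equation}
a response is determined by its sign once $\tilde\mu$ and $\gamma$ are known.

\begin{proof}[Proof of Lemma~\ref{lem:speed}]
Put $\theta=\alpha\ell$ and $\eta=\alpha r$. Let $\zeta$ be an independent uniform variable on $[0,\ell)$. Before running the strategy, query all points of $(\zeta+\ell\mathbb Z)\cap[0,1]$; the strategy ignores these responses. Let $J$ be the resulting gap that contains $X^*$. Call a later query \emph{relevant} if it lies in the interior of $J$. After the strategy stops, continue by bisecting the learner's interval, so that there are infinitely many relevant queries.

Let $A_k$ be the learner's interval after $k$ relevant queries, taking the preliminary queries into account. The other queries do not change it. Let $D_k$ be $\alpha$ times the distance from $X^*$ to the nearer endpoint of $A_k$. Every relevant query is within $\ell$ of $X^*$. Hence
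\begin{equation}\label{eq:SD}
S(\ell,r)\le k\quad\Longrightarrow\quad D_k\le\eta .
\end{equation}

{\bf Step 1:} Large scales. The shifted grid comes within $u/\alpha$ of $X^*$ with probability at most $2u/\theta$. By Markov's inequality, $\pb\{X^*\le x\}=\pb\{F(x)\ge1/2\}\le2x$, and the same holds at the right end. Since $\theta\le\alpha$,
\begin{equation}\label{eq:D0}
\pb\{D_0\le u\}\le6u/\theta\qquad(u>0).
\end{equation}
Let $u\ge2$ and $0<u'\le u$. If $D_k>u$ and $D_{k+1}\le u'$, then $X^*$ is within $u'/\alpha$ of the $(k+1)$th relevant query, and more than $u/\alpha$ from both ends of $A_k$. Lemma~\ref{lem:post}(i), applied just before that query, gives
\begin{equation}\label{eq:Dstep}
\pb\{D_k>u,\ D_{k+1}\le u'\}\le2u'\sqrt{2/u}.
\end{equation}
We claim that
\begin{equation}\label{eq:coarse}
\pb\{D_k\le v\}\le18\big(v/\theta^{2^{-k}}\big)^{1/2}\qquad(v\ge4,\ k\ge0).
\end{equation}
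We may assume that $\lambda:=(\theta^{2^{-k}}/v)^{1/2}\ge1$. For $0\le i\le k$, set $u_i=\theta^{2^{-i}}4^{i-k}/\lambda^2$. For $i<k$ we have $u_i/u_{i+1}=\theta^{2^{-i-1}}/4\ge1$, so $u_0\ge\dots\ge u_k=v$. Also $u_{i+1}/\sqrt{u_i}=4\cdot2^{i-k}/\lambda$. Adding \eqref{eq:D0} at $u_0$ and \eqref{eq:Dstep} at each pair $(u_i,u_{i+1})$ gives
\[
\pb\{D_k\le v\}\le6/\lambda^2+8\sqrt2/\lambda\le18/\lambda .
\]

{\bf Step 2:} Small scales. Condition on $\tilde\mu,\gamma,Y,\zeta$ and on the responses through the $k$th relevant query. By \eqref{eq:sign}, these responses add only the information that $X^*\in A_k$. By Lemma~\ref{lem:atom}, $X^*$ is then uniform on $W\cap A_k$.

Under this conditioning, a query that is not relevant has a known response, and a relevant query has at most two possible responses. So the next $j$ relevant queries lie in a fixed set of at most $2^j-1$ points. The event $D_{k+j}\le\eta$ requires $X^*$ to be within $r$ of one of these points or of an endpoint of $A_k$. Its conditional probability is therefore at most $2^{j+1}r/|W\cap A_k|$.

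Both intervals contain $X^*$, so $\alpha|W\cap A_k|\ge\min\{\alpha|W|,D_k\}$. Hence, for every $u>0$,
\begin{equation}\label{eq:fine}
\pb\{D_{k+j}\le\eta\}\le\pb\{D_k\le u\}+\pb\{\alpha|W|\le u\}+2^{j+1}\eta/u .
\end{equation}

{\bf Step 3:} Combine the scales. Let $1\le s\le\Lambda(\ell,r)$ and $n=\lfloor\Lambda(\ell,r)-s\rfloor$, so that
\begin{equation}\label{eq:n}
2^n\le2^{-s}\,\frac{\ln(1+\theta)}{\ln(1+\eta)} .
\end{equation}
We show that $\pb\{D_n\le\eta\}\le C2^{-s/4}$. By \eqref{eq:SD}, integrating over $s$ then proves the lemma. We will use that $\ln\theta\ge\frac12\ln(1+\theta)$ for $\theta\ge2$.

Suppose that $\eta\ge4$. Then \eqref{eq:n} gives $\theta^{2^{-n}}\ge\eta^{2^{s-1}}$. So \eqref{eq:coarse} with $v=\eta$ gives the bound $18\cdot2^{1-2^{s-1}}$, which suffices.

Suppose that $\eta<4$. Choose
\[
u=2^{-s/2}\min\{1,\theta\},\qquad k=\max\{0,\lfloor\log\ln(1+\theta)-s/4\rfloor\}.
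\]
If $k=0$, then $\pb\{D_k\le u\}\le6\cdot2^{-s/2}$ by \eqref{eq:D0}. If $k\ge1$, then $\theta\ge2$ and $2^{-k}\ln\theta\ge2^{s/4-1}$, so \eqref{eq:coarse} gives
\[
\pb\{D_k\le u\}\le\pb\{D_k\le4\}\le36\exp(-2^{s/4-2}).
\]
Since $D_i$ is nonincreasing in $i$, the last inequality also settles the case $n<k$.

If $n\ge k$, apply \eqref{eq:fine} with $j=n-k$. We have just bounded its first term. Since $(1+\alpha)\min\{1,\theta\}\le2\alpha$, Lemma~\ref{lem:atom} bounds the second by $4\sqrt2\cdot2^{-s/4}$. For the third, we have $\eta\le3\ln(1+\eta)$ and
\[
2^{-k}\ln(1+\theta)\le\min\{\theta,2^{s/4+1}\}\le2^{s/4+1}\min\{1,\theta\}.
\]
With \eqref{eq:n}, these give $2^{j+1}\eta/u\le12\cdot2^{-s/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:atom}]
We use two facts from \cite{Fer}. First, a Dirichlet process is almost surely purely atomic. Second, a point $x$ drawn from $\mu$ is uniform, and given $x$, the measure $\mu$ is a Dirichlet process whose parameter measure has an extra unit mass at $x$. Equivalently, for measurable $\phi\ge0$,
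\begin{equation}\label{eq:palm}
\E\int\phi(\mu,x)\,\mu(dx)=\E\,\phi(\sigma+\beta\delta_U,U),\qquad\sigma=(1-\beta)\mu',
\end{equation}
where $\mu'$ is a copy of $\mu$, $\beta\sim\Beta(1,\alpha)$, $U$ is uniform on $[0,1]$, and the three are independent.

We first check that $\beta^*>0$ almost surely. Given $F(1/2)$, the point $X^*$ is a quantile of the normalized restriction of $\mu$ to one half of $[0,1]$. The two restrictions are purely atomic and independent of $F(1/2)$. The level of the quantile is a function of $F(1/2)$ and has a density. The jumps of a purely atomic distribution cover almost every level, so $X^*$ is an atom.

Almost surely, $\sigma$ charges every interval and has no atom at $U$. So the median of $\sigma+\beta\delta_U$ is $U$ exactly when $U\in W(\sigma)$. For measurable $\psi\ge0$, apply \eqref{eq:palm} to
\[
\phi(\mu,x)=\frac{\ind\{x\text{ is an atom and the median of }\mu\}}{\mu(\{x\})}\ \psi\big(\mu-\mu(\{x\})\delta_x,\,x\big).
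\]
This yields
\begin{equation}\label{eq:joint}
\E\,\psi(\tilde\mu,X^*)=\E\Big[\frac1\beta\int_{W(\sigma)}\psi(\sigma,x)\,dx\Big].
\end{equation}
The weight $1/\beta$ is a function of $\sigma$ alone. This proves conditional uniformity.

To bound $|W|$ we need the density of $\mu'([0,U])$. Binet's form of Stirling's formula states that $\Gamma(z)=\sqrt{2\pi}\,z^{z-1/2}e^{-z+\kappa(z)}$, with $\kappa$ positive and decreasing on $(0,\infty)$. Hence the $\Beta(\alpha t,\alpha(1-t))$ density at $x$ is at most
\[
\sqrt{\frac{\alpha t(1-t)}{2\pi}}\ \frac1{x(1-x)}\Big(\frac xt\Big)^{\alpha t}\Big(\frac{1-x}{1-t}\Big)^{\alpha(1-t)}\le\sqrt{\frac\alpha{8\pi}}\ \frac{e^{-2\alpha(t-x)^2}}{x(1-x)},
\]
where the last step uses Pinsker's inequality. Integrating over $t$, we see that $\mu'([0,U])$ has density at most $1/(4x(1-x))$. On $[1/3,2/3]$ this is at most $9/8$.

Suppose that $\beta\le1/4$. The event $U\in W(\sigma)$ then says that $\mu'([0,U])$ lies in a subinterval of $[1/3,2/3]$ of length $\beta/(1-\beta)\le4\beta/3$. Thus $\E[\,|W(\sigma)|\mid\beta\,]\le3\beta/2$. For $b\le1/4$, \eqref{eq:joint} now gives
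\[
\pb\{\beta^*\le b\}\le\tfrac32\big(1-(1-b)^\alpha\big)\le2\alpha b,\qquad\pb\{|W|\le y,\ \beta^*>b\}\le y/b .
\]
If $(1+\alpha)y\le1/16$, take $b=\sqrt{y/(1+\alpha)}$ and add the two bounds. Otherwise the claimed bound exceeds one.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:post}}\label{app:post}

Cut a Dirichlet process at a fixed point. The two normalized restrictions and the mass of the left part are independent, and the restrictions are Dirichlet processes with the stated parameters. This follows by writing Dirichlet vectors as normalized independent gamma variables; compare \cite[Proposition~1]{XXY}. Given the past, the next query is a fixed point, and its response reveals only how the mass of one gap is divided. Induction proves the first assertion at fixed times. Summing over the values of a stopping time extends it to that time.

Each newly revealed value of $F$ has a continuous law, so $0<p<1$ almost surely. The fraction of $\mu((a,b])$ lying in $(a,a+x/\alpha]$ has the law of $\Gamma_x/(\Gamma_x+\Gamma'_{\theta-x})$. It is at least $p$ exactly when $\alpha(X^*-a)\le x$, which gives \eqref{eq:xi}. Dirichlet densities are positive, so the distribution function crosses level $p$ in any given subinterval with positive probability. This gives full support.

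The variable $\xi_x$ has a continuous law, with characteristic function
\[
\varphi_x(t)=(1-i\bar pt)^{-x}(1+ipt)^{-(\theta-x)} .
\]
The inversion formula \cite{GP} states that $\pb\{\xi_x\ge0\}=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\varphi_x(t)\,dt/t$. We have $\partial_x\varphi_x=\varphi_x\chi$, where $\chi(t)=\ln(1+ipt)-\ln(1-i\bar pt)$ with principal branches. For fixed $p$ the function $\chi$ is bounded. Also $|\chi(t)|\le t$, because $\chi(t)$ is the integral of $1/z$ over a segment of length $t$ on which $|z|\ge1$. Finally, $|\varphi_x(t)|\le(1+\min\{p,\bar p\}^2t^2)^{-\theta/2}$ for all $x$. So we may differentiate under the integral. The density exists and satisfies
\[
g_{\theta,p}(x)\le\frac1\pi\int_0^\infty|\varphi_x(t)|\,|\chi(t)|\,\frac{dt}t .
\]

For (i), one of $p,\bar p$ is at least $1/2$, and both $x$ and $\theta-x$ are at least $u$. Hence $|\varphi_x(t)|\le(1+t^2/4)^{-u/2}\le(1+ut^2/8)^{-1}$. Using $|\chi(t)|\le t$ and integrating gives $\sqrt{2/u}$.

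For (ii), substitute $t=2\tan s$. Then $|\chi|=2s$, $|\varphi_x|=\cos^\alpha s$ and $dt/t=ds/(\sin s\cos s)$. Since $2s\le\pi\sin s$ on $[0,\pi/2]$,
\[
\alpha\,g_{\alpha,1/2}(x)\le\alpha\int_0^{\pi/2}\cos^{\alpha-1}s\,ds=\sqrt\pi\,\frac{\Gamma(\alpha/2+1)}{\Gamma((\alpha+1)/2)}\le\sqrt{\frac{\pi(1+\alpha)}2}.
\]
The last step is the inequality $\Gamma(z+1/2)\le\sqrt z\,\Gamma(z)$, which follows from log-convexity. \qed

\section{Proof of Lemma~\ref{lem:search}}\label{app:search}

{\bf The number of queries.} Let $\omega=\min\{\ell,w\}\ge h$. The number of cells left for bisection is at most
\[
\min\{\lceil\ell/h\rceil,\ 2^{Z+1}w/h+2\}\le2^{Z+2}\omega/h .
\]
So the three steps use at most $\Lambda(\ell,\omega)+1$, $2Z$ and $Z+3+\log(\omega/h)$ queries, respectively. Either $\omega=h$ or $\alpha\omega\le1$, so \eqref{eq:Lambda} gives $\log(\omega/h)\le\Lambda(\omega,h)+1$. Adding these bounds proves the first claim.

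\medskip\noindent{\bf One interpolation step.} Put $\eta=\alpha h$. Condition on the past, and let the bracket $(a,b]$ have parameters $\theta,p$ as in Lemma~\ref{lem:post}. The secant point is $a+p(b-a)$. We track the quantity $v=\theta p\bar p$.

For $x=\theta p+s\in(0,\theta)$, we have $\bar px-p(\theta-x)=s$ and $\bar p^2x+p^2(\theta-x)\le v+|s|$. Since $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$,
\begin{equation}\label{eq:mgf}
\E e^{t\xi_x}=(1-\bar pt)^{-x}(1+pt)^{-(\theta-x)}\le\exp\big(ts+t^2(v+|s|)\big)\qquad(|t|\le1/2).
\end{equation}

The next query is $a+x/\alpha$ for some such $x$ with $|s|\le\eta$. The fraction of the bracket's mass to its left has the law of $B=\Gamma_x/(\Gamma_x+\Gamma'_{\theta-x})$. Use primes for the parameters of the new bracket. If $B<p$, then $\theta'=\theta\bar p-s$ and $p'=(p-B)/(1-B)\le\min\{1,(p-B)/\bar p\}$. Thus $v'\le\theta'p'\le\theta(p-B)+\eta$. The case $B>p$ is symmetric, so
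\[
v'\le\theta|B-p|+\eta .
\]
The sum $\Gamma_x+\Gamma'_{\theta-x}$ is independent of $B$ and has mean $\theta$. Hence $\theta(B-p)=\E[\xi_x\mid B]$. Apply Jensen's inequality and \eqref{eq:mgf} at $\pm t$. For $0\le t\le1/2$ with $t\eta\le1/2$, this gives
\begin{equation}\label{eq:rec}
\E[e^{tv'}\mid\text{past}]\le2\exp(2t\eta+t^2\eta+t^2v)\le2e^{5/4}e^{t^2v}\le7e^{t^2v}.
\end{equation}

\medskip\noindent{\bf Iteration.} Let $v_i$ be the value of $v$ after $i$ steps. Set $v_i=0$ if the routine has returned by then; \eqref{eq:rec} remains valid. Define
\[
\rho_i=\max\{(1+\alpha\ell)^{2^{-i}},\eta\},\qquad a_i=\E\exp\big(v_i/(2\rho_i)\big).
\]
Then $a_0\le e^{1/8}$ and $\rho_{i+1}^2\ge\rho_i$. Taking $t=1/(2\rho_{i+1})$ in \eqref{eq:rec} gives
\[
a_{i+1}\le7\,\E\exp\big(v_i/(4\rho_i)\big)\le7\sqrt{a_i}.
\]
So $a_i\le49$ for all $i\le k$. By the choice of $k$, we have $\rho_k\le1+\alpha w\le2\alpha w$. Therefore $\E e^{\tau v_k}\le49$ for $\tau=1/(4\alpha w)\le1/4$.

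\medskip\noindent{\bf The doubling rounds.} If the routine returns during interpolation, then $Z=0$. Otherwise, condition on the past at the start of the doubling step, and let $s>0$. If $\theta p+s<\theta$, then \eqref{eq:xi} and \eqref{eq:mgf} give
\[
\pb\{\alpha(X^*-\hat x)\ge s\mid\text{past}\}\le\E e^{-\tau\xi_{\theta p+s}}\le\exp\big(-\tau s+\tau^2(v_k+s)\big)\le e^{-\tau s/2}e^{\tau v_k}.
\]
If $\theta p+s\ge\theta$, this probability is zero. The same bound holds for $\hat x-X^*$. For $z\ge1$, the event $Z>z$ requires $|X^*-\hat x|\ge2^zw$. Taking $s=2^z\alpha w$ and averaging over the past gives $\pb\{Z>z\}\le98\exp(-2^z/8)$. For $z=0$ the bound is trivial. \qed

\end{document}
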